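# EXACT MINIMAXITY AT CONSTANT COST IN GAUSSIAN SMOOTHING

Claude

*Autonomous unpublished manuscript*

Let $Y$ be an $n$-dimensional normal vector with unknown mean $\mu$ and known covariance $\sigma^2I$. Under quadratic loss, an estimator is minimax if its risk never exceeds $n\sigma^2$, the risk of $Y$. Smoothing procedures need not have this property. We show that for every estimator there is an admissible minimax estimator whose maximal risk is larger by at most $C\sigma^2$, simultaneously over all sets that are star-shaped about the origin. Here $C$ is an absolute constant. More generally, any pointwise risk bound that can be attained, in proportion to the variance, at all higher noise levels is attained up to $C\sigma^2$ by an admissible minimax estimator. This covers the constant-remainder oracle inequality for ordered linear smoothers and the risk function of every convex penalized least squares estimator. On sets whose minimax risk is at most $n-b$ times the variance at all higher noise levels, an arbitrary estimator can be matched pointwise up to $C\sigma^2(n/b)\exp(-cb^2/n)$. Without such conditions, a pointwise cost of order $\sigma^2\sqrt n$ can be unavoidable. The estimators are obtained by an existence argument.

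*AMS subject classifications.* 62C20, 62C15, 62G08, 62J07.

*Key words and phrases.* James–Stein estimation, oracle inequality, ordered linear smoother, Fisher information, Hardy inequality.

## 1. Introduction

We observe

$$Y=\mu+\epsilon,\qquad \mu\in\mathbb R^n,\quad \epsilon\sim N(0,\sigma^2I),\tag{1.1}$$

where $\sigma^2$ is known. The risk of an estimator $\delta$ is $R(\delta,\mu)=E\|\delta(Y)-\mu\|^2$. For a matrix $S$ we write $R(S,\mu)$ for the risk of $SY$. An estimator is *minimax* if

$$R(\delta,\mu)\le n\sigma^2\qquad\text{for all }\mu\in\mathbb R^n,\tag{1.2}$$

that is, if it is never worse than the raw data.

In nonparametric regression $\mu_i=f(x_i)$, and one smooths because $f$ is believed to be regular. Kneip (1994) pointed out that this belief excludes no vector $\mu$, and asked how smoothing can then be justified in decision theory. His answer was that a smoother tuned by Mallows' $C_L$ resembles the estimator of James and Stein (1961). If $\mathbf S$ is an ordered linear smoother and $R^*(\mu)=\min_{S\in\mathbf S}R(S,\mu)$, the selected estimator has risk at most $R^*+C\sigma\sqrt{R^*}+C\sigma^2$. When $I\in\mathbf S$, its risk is therefore at most $\sigma^2(n+C\sqrt n)$.

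This remainder is real. Take $\mathbf S=\{0,I\}$ and $\|\mu\|^2=n\sigma^2$. The central limit theorem shows that the risk of $C_L$ then exceeds $n\sigma^2$ by $(1+o(1))\sigma^2\sqrt{n/(3\pi)}$. Averaging does better than selection: Chernousova, Golubev and Krymova (2013) obtained a logarithmic remainder, and Bellec and Yang (2020) obtained the bound $R^*+C\sigma^2$. None of these bounds gives (1.2).

Exact minimaxity is known for specially constructed procedures. Stein (1981) and Li and Hwang (1984) associate a minimax estimator with a single symmetric smoother, under a trace condition. George (1986) combines several shrinkage targets in one minimax estimator. James–Stein shrinkage on blocks of orthogonal coefficients is minimax, and blockwise rules have good adaptation properties [Donoho and Johnstone (1995), Cavalier and Tsybakov (2001)]. Hansen (2014) treats averages of nested regressions whose regressors enter in groups of at least four. The general problem of exploiting a conjecture while controlling the maximal risk goes back to Hodges and Lehmann (1952); see also Berger (1982) and Bickel (1984).

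The present paper shows that no special construction is needed. There is an absolute constant $C$ with the following property. For every $n$ and every estimator $\delta_0$ in model (1.1), some admissible estimator $\delta$ satisfies

$$R(\delta,\mu)\le\min\Big\{n\sigma^2,\ \sup_{0<x\le1}R(\delta_0,x\mu)+C\sigma^2\Big\}\qquad\text{for all }\mu.\tag{1.3}$$

Sobolev, Hölder and Besov balls, sparsity classes and cones are all star-shaped about the origin. Thus $\delta$ inherits the performance of $\delta_0$ over all of them at once. It loses no more than the cost of estimating a fixed number of additional parameters, and it is exactly minimax. We know of no earlier result of this kind for arbitrary estimators, or for arbitrary ordered linear smoothers with a constant remainder.

Relation (1.3) is a special case of a theorem on *stable* risk bounds. These are defined and illustrated in Section 2, and the theorem is stated in Section 3. Section 4 considers pointwise comparison with an arbitrary estimator. It gives conditions under which the cost is exponentially small, and an example in which it is of order $\sigma^2\sqrt n$. Section 5 draws conclusions for smoothing. Proofs are collected in the Appendix.

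## 2. Stable risk bounds

Let $R_t(\delta,\mu)$ denote the risk when the error variance is $t\sigma^2$.

DEFINITION. A function $r:\mathbb R^n\to[0,\infty]$ is a *stable risk bound* if, for every $t\ge1$ and every finite set $F\subset\mathbb R^n$, there is an estimator $\delta$ with

$$R_t(\delta,\mu)\le t\sigma^2r(\mu),\qquad \mu\in F.\tag{2.1}$$

The estimator may depend on $t$ and $F$. No regularity is required of it or of $r$.

EXAMPLE 1 (An arbitrary estimator). Given $\delta_0$, put $\delta(y)=\sqrt t\,\delta_0(y/\sqrt t)$. Then $R_t(\delta,\mu)=tR(\delta_0,\mu/\sqrt t)$. Hence

$$r(\mu)=\sigma^{-2}\sup_{0<x\le1}R(\delta_0,x\mu)$$

is stable.

EXAMPLE 2 (Oracle inequalities). Suppose that, for each $t\ge1$, some estimator satisfies

$$R_t(\delta,\mu)\le\inf_j\{B_j(\mu)+t\sigma^2V_j\}\qquad\text{for all }\mu,$$

where $B_j\ge0$ and $V_j\ge0$ do not depend on $t$. Then $r=\inf_j\{B_j/\sigma^2+V_j\}$ is stable. Bounds of this form include the model mixing inequality of Leung and Barron (2006), the inequality of Bellec (2018) for affine estimators with matrices of operator norm at most one, and the thresholding inequality of Donoho and Johnstone (1994).

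EXAMPLE 3 (Ordered linear smoothers). An ordered linear smoother is a closed family of commuting symmetric matrices $0\le S\le I$ that is totally ordered in the semidefinite sense. Ridge regression, smoothing splines, minimax splines and nested projections are examples. Let $\mathbf S$ be a union of $m$ such families.

Bellec and Yang (2020, Theorems 3.1 and 4.1) show that for each finite subset of $\mathbf S$ there is an estimator whose risk exceeds the smallest risk in the subset by at most $C(1+\log m)$ times the error variance, with $C$ absolute. Apply this to a subset containing a best matrix for each $\mu\in F$, and use $R_t(S,\mu)\le tR(S,\mu)$. It follows that

$$r(\mu)=\sigma^{-2}\min_{S\in\mathbf S}R(S,\mu)+C(1+\log m)$$

is stable.

EXAMPLE 4 (Convex penalties). Let $\delta_0(y)$ minimize $\frac12\|y-x\|^2+Q(x)$, where $Q$ is closed, proper and convex. This includes the fitted values of the Lasso with any design, trend filtering and isotonic regression. Here $R(\delta_0,\cdot)/\sigma^2$ is itself stable.

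To see this, multiply both $\epsilon$ and $Q$ by $k=\sqrt t$. Let $u$ and $u'$ be the estimation errors before and after the change. Monotonicity of $\partial Q$ gives $\langle u-u'/k,\,u'-u\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$(\|u'\|-\|u\|)(\|u'\|-k\|u\|)\le0,$$

so that $\|u'\|^2\le t\|u\|^2$. Related comparisons between noise levels appear in Oymak and Hassibi (2016).

## 3. Minimax estimators attaining a stable bound

### 3.1. The Fisher information

In this subsection $\sigma=1$. Let $\varphi_t$ be the $N(0,tI)$ density, and let $|\pi|$ denote the mass of a finite measure $\pi$. For a nonnegative integrable function $q$, put

$$\mathcal I(q)=4\int\|\nabla\sqrt q\|^2\in[0,\infty].$$

The identity of Brown (1971) states that

$$\inf_\delta\int R_t(\delta,\mu)\,d\pi(\mu)=tn|\pi|-t^2\,\mathcal I(\pi*\varphi_t).\tag{3.1}$$

The following form of the minimax theorem converts inequalities for $\mathcal I$ into estimators.

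PROPOSITION 1. *Let $\Gamma:\mathbb R^n\to[0,n]$. Suppose that $\mathcal I(\pi*\varphi_1)\ge\int\Gamma\,d\pi$ for every finitely supported $\pi$. Then some admissible estimator satisfies $R(\delta,\mu)\le n-\Gamma(\mu)$ for all $\mu$.*

### 3.2. Basic results

THEOREM 1. *There is an absolute constant $C$ such that, in model* (1.1), *for every $n$ and every stable risk bound $r$, some admissible estimator $\delta$ satisfies*

$$R(\delta,\mu)\le\sigma^2\min\{n,\ r(\mu)+C\}\qquad\text{for all }\mu\in\mathbb R^n.$$

Example 1 now gives (1.3). The inequalities of Example 2 keep their leading constants and their penalties. By Example 4, every convex penalized least squares estimator is matched at every $\mu$, up to $C\sigma^2$, by an admissible minimax estimator. Example 3 gives the following result.

COROLLARY 1. *In model* (1.1), *let $\mathbf S$ be a union of $m$ ordered linear smoothers. Some admissible estimator satisfies, for all $\mu$ and with an absolute constant $C$,*

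$$R(\delta,\mu)\le\min\Big\{n\sigma^2,\ \min_{S\in\mathbf S}R(S,\mu)+C\sigma^2(1+\log m)\Big\}.$$

The additive term in Theorem 1 cannot be omitted. The bound $r(\mu)=\|\mu\|^2/\sigma^2$ is stable, whereas $Y$ is the only minimax estimator when $n=2$.

We indicate how the proof works. Put $G=n-r$ and $\sigma=1$. By (3.1), stability implies

$$\mathcal I(\pi*\varphi_t)\ge\frac1t\int G\,d\pi,\qquad t\ge1,\tag{3.2}$$

for finitely supported $\pi$. At $t=1$ we must replace $G$ by $(G-C)_+$. The difficulty is that prior mass at points with $G<0$ can hide the points with large $G$, and can thereby reduce the Fisher information.

We first derive from (3.2) a Hardy inequality, which shows that any mass capable of hiding such points carries Fisher information of its own. We then add noise, and remove each point from the prior after a time inversely proportional to its Hardy weight. The information dissipated by the added noise pays for separating the two kinds of points. A point with gain $G$ is removed after a time of order at most $1/G$, so it loses only a bounded part of its gain.

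## 4. Pointwise comparison with an arbitrary estimator

The risk function of an arbitrary estimator need not be stable. It can nevertheless be matched pointwise on a sufficiently small set of means.

THEOREM 2. *In model* (1.1), *let $\Theta\subset\mathbb R^n$ and $0<b\le n$ satisfy*

$$\inf_\delta\sup_{\mu\in\Theta}R_t(\delta,\mu)\le(n-b)t\sigma^2\qquad\text{for all }t\ge1.\tag{4.1}$$

*Then for every estimator $\delta_0$ there is an admissible minimax estimator $\delta$ with*

$$R(\delta,\mu)\le R(\delta_0,\mu)+C\sigma^2\,\frac nb\,\exp\Big(-\frac{cb^2}{n}\Big),\qquad\mu\in\Theta.$$

*Here $C$ and $c>0$ are absolute constants.*

The set $\Theta$ may be unbounded, and $\delta_0$ need not be related to the estimators that verify (4.1).

EXAMPLE 2 (continued). Suppose that $V_j\le(1-\eta)n$ for all $j$, where $0<\eta<1$. Then (4.1) holds with $b=\eta n/2$ on the set where $\inf_jB_j(\mu)\le\eta n\sigma^2/2$. For fixed $\eta$, the cost of minimaxity on this set is exponentially small in $n$.

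EXAMPLE 5 (Bounded signal-to-noise ratio). Let $\Theta_\kappa=\{\mu:\|\mu\|^2\le\kappa n\sigma^2\}$. The estimators $\kappa Y/(\kappa+t)$ verify (4.1) with $b=n/(1+\kappa)$. Every estimator is therefore matched on $\Theta_\kappa$ by an admissible minimax estimator, up to

$$C\sigma^2(1+\kappa)\exp\big(-cn/(1+\kappa)^2\big).\tag{4.2}$$

If $\kappa=o(\sqrt{n/\log n})$, this tends to zero faster than any power of $n$. If $\kappa$ is of order $\sqrt n$, it is of order $\sigma^2\sqrt n$. The latter order cannot be improved in general.

PROPOSITION 2. *There are absolute constants $L,c>0$ such that, for all sufficiently large $n$, some estimator $\delta_0$ has the following property. Every minimax estimator $\delta$ satisfies*

$$R(\delta,\mu)\ge R(\delta_0,\mu)+c\sigma^2\sqrt n\qquad\text{for some }\mu\in\Theta_{L\sqrt n}.$$

In particular, Theorem 1 becomes false if (2.1) is required only for $t=1$, and the supremum in (1.3) cannot be dropped.

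## 5. Conclusions

### 5.1. Decision theory

For $n\ge3$, an admissible minimax estimator dominates $Y$, since otherwise it would itself be dominated by the James–Stein estimator. Corollary 1 thus turns Kneip's analogy into an exact statement. For every design, there is an admissible estimator that dominates the raw data and is, at every $\mu$, within $C\sigma^2$ of the best smoothing spline of a given order.

Theorem 1 also bounds the trade-off in the problem of Hodges and Lehmann. Let the conjectured set $\Theta$ be convex, and move the origin to one of its points. By (1.3), there is an estimator that is exactly minimax on $\mathbb R^n$ and within $C\sigma^2$ of minimax on $\Theta$. The constant depends neither on $\Theta$ nor on $n$.

### 5.2. Asymptotics

On the usual scale $n^{-1}R(\delta,\mu)$, the cost in (1.3) is $C\sigma^2/n$. It affects no nonparametric rate and no sharp asymptotic constant over a star-shaped class.

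For instance, under the design conditions of Speckman (1985), Kneip's relation (4.2) shows that minimax splines with data-driven order and smoothing parameter attain the linear minimax risk asymptotically over every Sobolev ball. By (1.3), so does a sequence of admissible estimators that satisfy (1.2) for every $n$. If $n^{-1}\sum f(x_i)^2$ stays below a given bound, Example 5 shows that the risk of any procedure can be matched at each such $f$ up to an exponentially small term.

These are existence results. The estimator in Proposition 1 is the element of smallest norm in a closed convex subset of a Hilbert space. We give no algorithm for computing it, and the constants produced by the proofs are large. Normality and knowledge of $\sigma^2$ are used throughout.

## APPENDIX

We set $\sigma=1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Measures are finite and nonnegative, are not necessarily normalized, and are identified with their densities.

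For measures of equal mass, $W^2(\nu,\nu')$ is the minimum of $\int\|x-x'\|^2$ over all couplings. Both $\mathcal I$ and $W^2$ are homogeneous of degree one, and neither increases under convolution with $\varphi_t$. Moreover, $\mathcal I$ is subadditive and lower semicontinuous. We write $\mathrm{Ent}(q)=-\int q\log q$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. De Bruijn's identity is

$$\partial_t\mathrm{Ent}(\nu*\varphi_t)=\tfrac12\mathcal I(\nu*\varphi_t).$$

Finally, $P_{\mu,t}$ and $E_{\mu,t}$ refer to $Y\sim N(\mu,tI)$.

PROOF OF PROPOSITION 1. Estimators with $R(\delta,0)<\infty$ form a Hilbert space with squared norm $R(\delta,0)$. Each $R(\cdot,\mu)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous.

Fix $\eta>0$ and a finite set $F\ni0$. The vectors in $\mathbb R^F$ that lie above the risk of some estimator form a convex, upward closed set. If $n-\Gamma+\eta$ were not in this set, separation would give a probability measure $\pi$ on $F$ with Bayes risk at least $n-\int\Gamma\,d\pi+\eta$. This contradicts (3.1) and the hypothesis.

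The weakly compact sets $\{\delta:R(\delta,\cdot)\le n-\Gamma+\eta\text{ on }F\}$ thus have the finite intersection property. Their intersection is nonempty, closed and convex, so it has a unique element $\delta$ of smallest norm. An estimator at least as good as $\delta$ belongs to the intersection and has no larger norm. It therefore equals $\delta$ almost everywhere, which proves admissibility. □

The theorems require three lemmas. The first two collect known facts. The third is the Hardy inequality.

LEMMA 1. (a) *If $\nu$ and $\nu'$ have equal mass and finite second moments, then, for $h>0$,*

$$\mathcal I(\nu*\varphi_h)\le\mathcal I(\nu')+4h^{-2}W^2(\nu,\nu').$$

(b) *Let $\pi$ have finite support, and let $p=\pi*\varphi_t$. For $\alpha\ge0$ with $m=\int\alpha p<\infty$, put $\alpha^*(\mu)=E_{\mu,t}\alpha(Y)$ and $\pi'=\alpha^*\pi$. Then $W^2(\alpha p,\pi'*\varphi_t)$ is at most*

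- *$2t\int(1-\alpha)p$, if $\alpha\le1$;*
- *$2tm\log(1/m)$, if $\alpha\le1$ and $|\pi|=1$;*
- *$2t\,\mathrm{KL}(\alpha p\,\|\,p)$, if $m=|\pi|=1$.*

PROOF. Part (a) is the regularization estimate for the heat flow [Ambrosio, Gigli and Savaré (2008), Chapter 11]. We recall its derivation. Normalize the masses, and put $\nu_x=\nu*\varphi_x$ and $W_x=W(\nu_x,\nu')$. The evolution variational inequality, de Bruijn's identity and the HWI inequality of Otto and Villani (2000) give, for almost all $x\le h$,

$$\partial_xW_x^2\le\mathrm{Ent}(\nu_x)-\mathrm{Ent}(\nu')\le-\tfrac12(h-x)\mathcal I(\nu_h)+W_h\mathcal I(\nu')^{1/2}.$$

Integration yields

$$\tfrac14h^2\mathcal I(\nu_h)\le W_0^2-W_h^2+hW_h\mathcal I(\nu')^{1/2}\le W_0^2+\tfrac14h^2\mathcal I(\nu').$$

For (b), apply the inequality $W^2(\cdot,N(\mu,tI))\le2t\,\mathrm{KL}(\cdot\,\|\,N(\mu,tI))$ of Talagrand (1996) to each component. This gives the bound

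$$2t\Big(\int p\,\alpha\log\alpha-\int\alpha^*\log\alpha^*\,d\pi\Big).$$

Use $-x\log x\le1-x$ in the first case, and Jensen's inequality in the other two. □

For the next lemma, let $\pi\ne0$ have finite support, let $t\ge1$, and let $p=\pi*\varphi_t$. Write $\mathbb E$ for integration against $\pi(d\mu)\varphi_t(y-\mu)\,dy$, and $\bar u(y)$ for the posterior mean of a function $u(\mu)$. Put

$$s=-\nabla\log p,\qquad H=\nabla s,\qquad D=\frac{\Delta p}{p}=\|s\|^2-\operatorname{tr}H,\qquad X=\|s\|^2-2D,$$

and let $\|H\|$ be the Frobenius norm. The field $s$ grows at most linearly and has bounded derivatives. This justifies the differentiations and integrations by parts below.

LEMMA 2. (a) $\|\nabla\bar u\|^2\le(1+\|H\|)\operatorname{var}(u\mid y)$.

(b) $\mathbb ED^2\le\mathbb E\|H\|^2+\mathcal I(p)$, *and* $\mathbb E[DX]=-2\,\mathbb E\|H\|^2$.

(c) *The derivative of $\mathcal I$ at $p$ in the direction $\theta p$ is $\mathbb E[\theta X]$. If $\theta>0$ is smooth, and $\theta$ and $\nabla\theta$ are bounded, then*

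$$\mathcal I(\theta p)=\mathbb E[\theta X]+\mathbb E\big[\|\nabla\theta\|^2/\theta\big].$$

PROOF. We have $\nabla\bar u=\operatorname{cov}(u,\mu\mid y)/t$ and $\operatorname{cov}(\mu\mid y)/t^2=I/t-H$. This gives (a), and also $H\le I$. Integration by parts gives $\mathbb E[\theta D]=\mathbb E[s^T\nabla\theta]$, from which (c) follows by expansion. The same identity and one further integration by parts give

$$\mathbb E[D\|s\|^2]=2\,\mathbb E[s^THs],\qquad \mathbb ED^2=\mathbb E\|H\|^2+\mathbb E[s^THs].$$

These imply (b). □

Call a set *$b$-thin* if $\mathcal I(\pi*\varphi_t)\ge b|\pi|/t$ for all $t\ge1$ and all finitely supported $\pi$ on that set. Hardy inequalities for the distance to a set of small dimension are well known [see Koskela and Zhong (2003)]. We need a version with constants free of $n$, whose weight is large at typical observations.

LEMMA 3. *There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$ and $t_0\in\{1,2\}$, and let $\pi\ne0$ be finitely supported on a $b$-thin set. Then there is a finite set whose distance function $d$ satisfies*

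$$\int\frac{q}{b+d^2}\le\frac{C}{b^2}\,\mathcal I(q)\qquad\text{for all }q.\tag{A.1}$$

*Moreover, the points $\mu$ with $P_{\mu,t_0}(d(Y)>1)>1/2$, called exceptional, have $\pi$-mass at most $2e^{-b/300}|\pi|$.*

PROOF. Assume $|\pi|=1$, and put $p=\pi*\varphi_{t_0}$. Choose finitely many disjoint cubes of diameter at most one, with centers $y_i$ and $p$-masses $p_i$, such that $\sum p_i\ge1-e^{-b}$.

For each $h\in\{1,2,4,\dots\}$, let $\nu^h$ have the largest mass among the measures $\nu$ on the centers that satisfy

$$\nu(y_i)\le p_i\ \text{ for all }i,\qquad \mathcal I(\nu*\varphi_h)\le\frac{b|\nu|}{8h}.$$

The maximum exists by compactness. Denote it by $m_h$.

Apply Lemma 1(b) with $\alpha=\nu^h(y_i)/p_i$ on the $i$th cube, and $\alpha=0$ elsewhere. Since $W^2(\nu^h,\alpha p)\le m_h$, we obtain a measure $\pi'$ of mass $m_h$ on the thin set with

$$W^2(\nu^h,\pi'*\varphi_{t_0})\le2m_h+8m_h\log(1/m_h).$$

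Convolve both measures with $\varphi_h$ and use Lemma 1(a). This gives

$$\frac{bm_h}{4h}\le\mathcal I(\pi'*\varphi_{t_0+2h})\le\frac{bm_h}{8h}+\frac{8m_h+32m_h\log(1/m_h)}{h^2}.$$

Hence $m_h\le\exp(1/4-bh/256)$.

Let $\Omega$ consist of the centers with $\nu^h(y_i)<p_i$ for every $h$, and let $d$ be the distance to $\Omega$. For large $b_0$,

$$\int_{d>1}p\le e^{-b}+\sum_hm_h\le e^{-b/300}.$$

In particular, $\Omega$ is nonempty. Markov's inequality gives the assertion on exceptional points.

Every measure $\nu$ on $\Omega$ satisfies $\mathcal I(\nu*\varphi_h)\ge b|\nu|/(8h)$. Otherwise, by subadditivity, a small multiple of $\nu$ could be added to $\nu^h$, contradicting maximality.

Put $\rho=(b+d^2)^{1/2}$. Suppose that $q\ne0$ is supported in $\{\rho\le M\}$, so that $M^2\ge b$. Transport $q$ to nearest points of $\Omega$, and apply Lemma 1(a) with a dyadic $h\in[64M^2/b,\,128M^2/b]$. Then

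$$\mathcal I(q)\ge|q|\Big(\frac b{8h}-\frac{4M^2}{h^2}\Big)\ge\frac{b^2|q|}{2^{11}M^2}.\tag{A.2}$$

For general $q$ we use the localization formula for Schrödinger operators [Cycon, Froese, Kirsch and Simon (1987)]. Take a Lipschitz function $\chi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Put $\chi_j=\chi(\log\rho-j)$. Since $\rho$ is 1-Lipschitz, (A.2) gives

$$cb^2\int\frac q{\rho^2}\le\sum_j\mathcal I(\chi_j^2q)=\mathcal I(q)+4\int q\sum_j\|\nabla\chi_j\|^2\le\mathcal I(q)+C\int\frac q{\rho^2}.$$

For large $b_0$, this proves (A.1). □

PROOF OF THEOREM 1. Put $G=n-r$. By Proposition 1, it suffices to find an absolute constant $b_*$ such that

$$\mathcal I(\pi*\varphi_1)\ge\int(G-b_*)_+\,d\pi\tag{A.3}$$

for every finitely supported $\pi$. We take $b_*\ge\max(b_0,4)$ and fix its value at the end. No other constant depends on it. We may assume that $\pi(G\ge b_*)>0$.

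*Step 1. A Hardy weight for all levels of $G$.* For $k\ge1$, let $b_k=2^{k-1}b_*$. Let $\Theta_k$ be the part of the support of $\pi$ on which $b_k\le G<2b_k$. By (3.2), $\Theta_k$ is $b_k$-thin. For each nonempty $\Theta_k$, apply Lemma 3 with $t_0=2$ to the restriction of $\pi$, and call the resulting distance function $d_k$. Define

$$\ell=\max_k\big(\sqrt{b_k}-d_k\big)_+.$$

This function is bounded and 1-Lipschitz.

By (A.1), $q(d_k\le\sqrt{b_k})\le C\,\mathcal I(q)/b_k$. Summing geometric series, we obtain

$$q(\ell>0)\le C\,\mathcal I(q),\qquad q(\ell\ge x)\le Cx^{-2}\mathcal I(q),\quad x>0.$$

Let $\chi$ be Lipschitz, equal to one on $[1,2]$ and zero outside $(1/2,4)$. For $j\ge0$, apply the second bound to $\chi(2^{-j}\ell)^2q$ with $x=2^j$. This gives

$$\int_{2^j\le\ell<2^{j+1}}\ell^2q\le C\int_{2^{j-1}<\ell<2^{j+2}}\big(\|\nabla\sqrt q\|^2+q\big).$$

The domains on the right have bounded overlap and lie in $\{\ell>0\}$. Hence

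$$\int(\ell^2+1_{\ell>0})\,q\le C\,\mathcal I(q)\qquad\text{for all }q.\tag{A.4}$$

Put $a(\mu)=E_{\mu,2}\ell(Y)$. Let $J(\mu)=1$ if $\mu$ is a nonexceptional point of some $\Theta_k$, and $J(\mu)=0$ otherwise. At such a point, $a\ge(\sqrt{b_k}-1)/2\ge\sqrt{b_k}/4$. Thus

$$G\le32a^2\qquad\text{whenever }J=1.\tag{A.5}$$

*Step 2. Adding noise and removing prior mass.* Let $K\ge1$ be an absolute constant, to be fixed in Step 3. Put $\psi(x)=\min\{1,(x-1)_+\}$. For $\tau>0$, define

$$\zeta=\sqrt{K/\tau},\qquad v(\mu)=\psi(a(\mu)/\zeta),\qquad w_\tau=v^2,\qquad \pi^\tau=\exp\Big(-\int_0^\tau\frac{2w_x}{x}\,dx\Big)\pi.$$

Since $a$ is bounded, $w_\tau=0$ for small $\tau$.

For $0<\tau\le1$, put $t=1+\tau$, $p=\pi^\tau*\varphi_t$ and $F=F(\tau)=\mathcal I(p)$. We use the notation of Lemma 2 for this mixture, and write $w=w_\tau$. Since $\partial_\tau p=(D/2-2\bar w/\tau)p$, Lemma 2 gives

$$-F'(\tau)=\mathbb E\|H\|^2+\frac2\tau\,\mathbb E[\bar wX].\tag{A.6}$$

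Fix $\tau$. Put $\tilde\ell=\ell*\varphi_{2-t}$, with $\tilde\ell=\ell$ if $t=2$, and let $A=\{\tilde\ell\ge\zeta/2\}$. By Jensen's inequality and (A.4), $\int\tilde\ell^2q\le C\,\mathcal I(q)$. Consequently,

$$q(A)\le\frac{C_1\tau}{K}\,\mathcal I(q)\qquad\text{for all }q,\tag{A.7}$$

where $C_1$ does not depend on $K$.

The observable quantity $\tilde\ell(y)$ estimates $a(\mu)$. Let $\xi=\tilde\ell(y)-a(\mu)$. For $m\ge1$, Jensen's inequality and the Gaussian $L^m$ Poincaré inequality [Pisier (1986)] give

$$E_{\mu,t}|\xi|^m\le E_{\mu,2}|\ell(Y)-a(\mu)|^m\le C(m)E_{\mu,2}\|\nabla\ell(Y)\|^m\le C(m)P_{\mu,2}(\ell(Y)>0).$$

Integrate against $\pi^\tau$, and apply (A.4) to $\pi^\tau*\varphi_2$. We obtain

$$\mathbb E|\xi|^m\le C(m)F.\tag{A.8}$$

Given $y$, call $\mu$ *good* if $|\xi|\le\zeta\tau^{1/4}/2$. Let $\beta(y)$ be the posterior probability that $\mu$ is not good. Two good points have values of $v$ that differ by at most $\tau^{1/4}$. If $y\notin A$, every good point has $a\le\zeta$, and hence $w=0$. Using (A.7), and (A.8) with $m=24$, we find

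$$\bar w\le1_A+\beta,\qquad \mathbb E1_A\le C\tau F,\qquad \mathbb E\beta\le C\tau^6F.\tag{A.9}$$

*Step 3. Separating the points with $J=1$.* Write $w=f+g$, where $f=wJ$ and $g=w(1-J)$. Consider two good points, and distinguish them by a prime.

- If $J=J'=1$, then $(f-f')^2\le2\sqrt\tau(f+f')$.
- If $J=1$ and $J'=0$, then $(f-f')^2=fv^2\le2f(g'+\sqrt\tau)$.

In all cases, therefore,

$$(f-f')^2\le2f(g'+\sqrt\tau)+2f'(g+\sqrt\tau).$$

Apply this to two independent draws from the posterior, and use $(f-f')^2\le1$ when either draw is not good. It follows that

$$\operatorname{var}(f\mid y)\le2\bar f(\bar g+\sqrt\tau)+\beta.\tag{A.10}$$

Define

$$\alpha=\frac{\bar f}{\bar f+\tau^2},\qquad\theta=\alpha\bar f,\qquad e=\bar f-\theta,\qquad z=8\sqrt\tau\,1_A+12\beta/\tau^2.$$

By (A.9), we have $\alpha\le1_A+\beta/\tau^2$ and $0\le e\le\min(\bar f,\tau^2)\le\tau^21_A+\beta\le z$. Furthermore,

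$$\mathbb Ee\le C\tau^3F,\qquad\mathbb E[\bar g+z]\le C\tau F,\qquad\mathbb Ez^2\le C\tau^2F.\tag{A.11}$$

Either $\theta$ vanishes identically, in which case its terms below are zero, or it is positive everywhere. In the latter case, Lemma 2(a) and (A.10) give

$$\frac{\|\nabla\theta\|^2}{\theta}\le\frac{4\|\nabla\bar f\|^2}{\bar f+\tau^2}\le(1+\|H\|)(8\bar g+z).$$

Put $U=\|H\|+|D|$. Since $\bar w=\theta+e+\bar g$, Lemma 2(c) yields

$$\mathbb E[\bar wX]\ge\mathcal I(\theta p)+\mathbb E[\bar g\|s\|^2]-8\,\mathbb E[(\bar g+z)(1+U)].\tag{A.12}$$

We now use the Hardy inequality to bound the second term from below. Since $\operatorname{var}(g\mid y)\le\bar g\le1$, Lemma 2(a) gives

$$\mathcal I(\bar g^2p)=\mathbb E\|\bar gs-2\nabla\bar g\|^2\le2\,\mathbb E[\bar g\|s\|^2]+8\,\mathbb E[\bar g(1+U)].$$

Apply (A.7) to $\bar g^2p$, and note that $\bar g^2\le\beta$ outside $A$. Then

$$\mathbb E[\bar g\|s\|^2]\ge\frac{K}{2C_1\tau}\big(\mathbb E\bar g^2-\mathbb E\beta\big)-4\,\mathbb E[\bar g(1+U)].$$

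Insert this in (A.12), and use

$$12\bar gU\le\frac{\tau U^2}{16}+\frac{576\bar g^2}{\tau},\qquad 8zU\le\frac{\tau U^2}{16}+\frac{256z^2}{\tau}.$$

Fix $K=\max(1,1152C_1)$, so that the total coefficient of $\mathbb E\bar g^2$ is nonnegative. By Lemma 2(b), $\mathbb EU^2\le4\,\mathbb E\|H\|^2+2F$. Together with (A.9) and (A.11), this gives

$$\mathbb E[\bar wX]\ge\mathcal I(\theta p)-\frac\tau2\,\mathbb E\|H\|^2-C\tau F.\tag{A.13}$$

*Step 4. Applying stability.* We have $\theta p=\alpha\cdot\big((f\pi^\tau)*\varphi_t\big)$. Put $\pi'=\alpha^*f\pi^\tau$, where $\alpha^*(\mu)=E_{\mu,t}\alpha(Y)$. Lemma 1(b) gives $W^2(\theta p,\pi'*\varphi_t)\le4\,\mathbb Ee$. By Lemma 1(a) with $h=\tau$, together with (3.2) and (A.11),

$$\mathcal I(\theta p)\ge\frac1{1+2\tau}\int\alpha^*fG\,d\pi^\tau-C\tau F.$$

The factor $\alpha^*$ can be removed. Indeed, (A.5), (A.8) and (A.11) imply

$$\begin{aligned}\int(1-\alpha^*)fG\,d\pi^\tau&\le64\,\mathbb E\big[(1-\alpha)f(\tilde\ell^2+\xi^2)\big]\\&\le64\tau^2\,\mathbb E\tilde\ell^2+64(\mathbb Ee\cdot\mathbb E\xi^4)^{1/2}\le C\tau F.\end{aligned}$$

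Combine these bounds with (A.6) and (A.13). The terms involving $H$ cancel, and we obtain

$$-F'(\tau)+C_2F(\tau)\ge\frac1{1+2\tau}\int\frac{2w_\tau}{\tau}\,JG\,d\pi^\tau.\tag{A.14}$$

*Step 5. Integration.* For a point $\mu$ with $J=1$, let $T_\mu$ be a random variable with hazard rate $2w_\tau(\mu)/\tau$ on $(0,\infty)$. This rate equals $2/\tau$ for $\tau\ge\tau_0=4K/a(\mu)^2$. Hence $P(T_\mu>\tau)\le(\tau_0/\tau)^2$, and (A.5) gives

$$ET_\mu\le2\tau_0\le256K/G(\mu).$$

Multiply (A.14) by $\exp(-C_2\tau)$ and integrate over $(0,1]$. With $C_3=C_2+2$ and $C_4=256KC_3$,

$$\begin{aligned}\mathcal I(\pi*\varphi_1)&\ge\int JG\;E\big[\exp(-C_3T_\mu)1_{T_\mu\le1}\big]\,d\pi\\&\ge\int JG\,(1-C_3ET_\mu)\,d\pi\ \ge\ \int J(G-C_4)\,d\pi.\end{aligned}$$

Finally, choose $b_*\ge C_4+1$ so large that $4b\exp(-b/300)\le1$ for all $b\ge b_*$. By Lemma 3, the exceptional points satisfy $\int_{\Theta_k}(1-J)G\,d\pi\le\pi(\Theta_k)$. Therefore

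$$\mathcal I(\pi*\varphi_1)\ge\int_{G\ge b_*}(G-C_4-1)\,d\pi,$$

which implies (A.3). □

PROOF OF THEOREM 2. If $b<b_0$, the asserted remainder is at least $n$ for a suitable $C$, and Proposition 1 with $\Gamma=0$ suffices. Assume $b\ge b_0$. By (3.1) and (4.1), $\Theta$ is $b$-thin.

We first show that, for $p=\pi*\varphi_1$ with $\pi$ finitely supported on $\Theta$,

$$\mathbb E\exp(-\|s\|^2/2)\le|\pi|e^{-b/12}.\tag{A.15}$$

Assume $|\pi|=1$. Since $H\le I$,

$$\log p(y)-\|s(y)\|^2/2\le\log p(y')+\|y-y'\|^2\qquad\text{for all }y,y'.$$

The dual form of Talagrand's inequality [Bobkov and Götze (1999)] states that, for $\nu=N(x,I/2)$,

$$\int\exp\Big(\inf_{y'}\{u(y')+\|y-y'\|^2\}\Big)\,d\nu(y)\le\exp\int u\,d\nu.$$

Take $u=\log p$ and integrate over $x$. The left side of (A.15) is then at most $Z=\int\exp\{(\log p)*\varphi_{1/2}\}$.

Put $q=Z^{-1}\exp\{(\log p)*\varphi_{1/2}\}$ and $q'=q*\varphi_{1/2}$. By de Bruijn's identity,

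$$-\log Z=\mathrm{Ent}(q')-\mathrm{Ent}(q)+\mathrm{KL}(q'\|p)\ge\tfrac14\mathcal I(q')+\mathrm{KL}(q'\|p).$$

Lemma 1, with $\alpha=q'/p$ and $h=2$, gives $\mathcal I(q')\ge b/3-2\,\mathrm{KL}(q'\|p)$. Thus $-\log Z\ge b/12$, which proves (A.15).

Now let $\Lambda$ denote the remainder in the theorem, and put $\Gamma=(n-R(\delta_0,\cdot)-\Lambda)_+1_\Theta$. We verify the hypothesis of Proposition 1. Let $\tilde\pi$ have finite support, and let $\pi$ be its restriction to $\{\Gamma>0\}$. The case $\pi=0$ is trivial, so we may assume $|\pi|=1$.

Apply Lemma 3 to $\pi$ with $t_0=1$. Let $\pi_1$ be the restriction of $\pi$ to the nonexceptional points. Put $p=\pi_1*\varphi_1$ and $\tilde p=\tilde\pi*\varphi_1$, and use the notation of Lemma 2 for $p$. By (3.1),

$$\mathcal I(p)\ge\int(n-R(\delta_0,\mu))\,d\pi-2ne^{-b/300}.\tag{A.16}$$

The function $u=\sqrt{\tilde p}-\sqrt p$ is nonnegative, and $-4\Delta\sqrt p=X\sqrt p$. Using (A.1) for $u^2$ and completing the square, we get

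$$\begin{aligned}\mathcal I(\tilde p)&=\mathcal I(p)+2\int uX\sqrt p+\mathcal I(u^2)\\&\ge\mathcal I(p)-Cb^{-2}\,\mathbb E\big[(b+d^2)X^21_{X<0}\big].\end{aligned}\tag{A.17}$$

Here $D$ is the posterior mean of $\|y-\mu\|^2-n$. Jensen's inequality and the moment generating function of the chi-squared distribution give

$$\mathbb ED^8\le Cn^4,\qquad\mathbb E1_{D>b/24}\le\exp(-cb^2/n).$$

If $X<0$, then $|X|\le2|D|$, and either $\|s\|^2\le b/12$ or $D>b/24$. By (A.15) and $b\le n$, we therefore have $\mathbb E1_{X<0}\le2\exp(-cb^2/n)$.

At a nonexceptional point, $d(Y)$ has a median of at most one. Gaussian concentration gives $\mathbb Ed^8\le C$. By Hölder's inequality with exponents $4,4,2$, the subtracted term in (A.17) is at most $C(n/b)\exp(-cb^2/n)$. So is the subtracted term in (A.16). Hence $\mathcal I(\tilde p)\ge\int\Gamma\,d\tilde\pi$ for suitable constants in $\Lambda$. □

PROOF OF PROPOSITION 2. We use random coding and the approximation of output distributions [cf. Han and Verdú (1993)]. Let $B$ be a large absolute constant, and put

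$$V=2B\sqrt n,\qquad M=\lceil(1+V)^{n/2}\rceil,\qquad t_\pm=1\pm B/\sqrt n.$$

Let $\pi_0=N(0,VI)$. Let $\pi_1$ be the empirical distribution of $M$ independent draws $\mu_j$ from $\pi_0$. Write $p_{i,t}=\pi_i*\varphi_t$, and let $\mathrm{TV}(t)$ be the total variation distance between $p_{0,t}$ and $p_{1,t}$.

Put $L_t(\mu,y)=\varphi_t(y-\mu)/p_{0,t}(y)$. If $\mu\sim\pi_0$ and $Y\sim N(\mu,tI)$, then $\log L_t(\mu,Y)$ has mean $(n/2)\log(1+V/t)$ and variance at most $2n$. At $t_\pm$, the mean is $\log M\mp(B/2+o(1))\sqrt n$. Put $\eta=\exp(-B\sqrt n/5)$. By Chebyshev's inequality, for large $n$ each of the events

$$L_{t_-}\ge M/\eta,\qquad L_{t_+}\le M\eta$$

has probability at least $1-32/B^2$.

The set $\bigcup_j\{L_{t_-}(\mu_j,\cdot)\ge M/\eta\}$ has $p_{0,t_-}$-mass at most $\eta$. Its expected $p_{1,t_-}$-mass is at least $1-32/B^2$. Hence

$$E[1-\mathrm{TV}(t_-)]\le32/B^2+\eta.$$

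At $t_+$, the likelihood ratio is the average of the $M$ independent variables $L_{t_+}(\mu_j,y)$. Discard the terms exceeding $M\eta$. The remaining average has variance at most $\eta$, and the discarded part has expected mass at most $32/B^2$. Hence

$$E[\mathrm{TV}(t_+)]\le32/B^2+\sqrt\eta.$$

For large $B$ and $n$, Markov's inequality now provides a realization with

$$\mathrm{TV}(t_-)\ge0.99,\qquad\mathrm{TV}(t_+)\le0.01,\qquad\pi_1(\|\mu\|^2>2nV)\le1/n.$$

Let $j(t)$ be the mutual information between a uniform index $i\in\{0,1\}$ and an observation from $p_{i,t}$. Fano's inequality and the bound $j\le\mathrm{TV}\cdot\log2$ give $j(t_-)-j(t_+)\ge1/2$. By de Bruijn's identity,

$$-4j'(t)=\mathcal I(p_{0,t})+\mathcal I(p_{1,t})-\mathcal I(p_{0,t}+p_{1,t}).$$

For some $t\in[t_-,t_+]$, the right side is at least $\sqrt n/B$. Since $\mathcal I(p_{0,t})\le n/V$, we have

$$\mathcal I(p_{1,t})-\mathcal I(p_{0,t}+p_{1,t})\ge\sqrt n/(2B).$$

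At this noise level, let $\delta_0$ be the Bayes estimator for $\pi_1$, and let $\delta$ be any minimax estimator. By (3.1),

$$\int(nt-R_t(\delta,\mu))\,d\pi_1\le\int(nt-R_t(\delta,\mu))\,d(\pi_0+\pi_1)\le t^2\,\mathcal I(p_{0,t}+p_{1,t}).$$

It follows that

$$\int\big(R_t(\delta,\mu)-R_t(\delta_0,\mu)\big)\,d\pi_1\ge t^2\sqrt n/(2B).$$

The points with $\|\mu\|^2>2nV=4Bn^{3/2}$ contribute at most $t$ to this integral. Rescaling by $t^{-1/2}$ completes the proof. □
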